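# Sketched Deconvolution without Separation: Polynomial-Time Learning of Bounded Location Mixtures of Any Samplable Shape

Claude

*Autonomous unpublished manuscript*

***Abstract*—A location mixture is the convolution of a shape $g$ with an unknown measure $\nu$ on $r$ centroids. We deconvolve it in any dimension $d$ with no separation between centroids, no lower bound on the weights, and no moment, smoothness or Fourier decay assumption on $g$. The algorithm needs samples from $g$, a number $\sigma$ such that every one-dimensional projection of $g$ has 95% of its mass in $[-\sigma,\sigma]$, and a bound $R\ge\sigma$ on the norms of the centroids. Let $L=\log(rR/(\sigma\varepsilon))$. In time polynomial in $r$, $d$, $R/\sigma$ and $1/\varepsilon$, it recovers all but $\varepsilon$ of the mass of $\nu$ up to a displacement $O(\sigma L)$. It also learns, in total variation, the mixture in which $g$ is replaced by a Gaussian of variance $O(\sigma^2L)$. For some shapes, a displacement $o(\sigma L)$ requires superpolynomially many samples. The method sketches the data with adaptively chosen matrix frequencies, and its analysis rests on a heat kernel inequality for commuting non-normal matrices.**

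## I. Introduction

A location mixture models each observation as a latent centroid plus noise with a known law $g$, called the shape. Sketching [1] learns such models from empirical averages of complex exponentials. Gabet and Ferreira Da Costa [2] highlight two attractions of this route: it applies to many shapes, and the averaged functions are bounded, so they concentrate whatever the tails of $g$. Their convergence theorem, however, is local and assumes infinitely many samples. It uses a number of frequencies exponential in $d$, and its separation condition worsens with the dynamic range of the weights. This leaves open what can be learned in polynomial time about a high-dimensional mixture of general shape.

Existing answers restrict the shape or the centroids. Off-the-grid super-resolution [3] needs a separation of at least order $\sqrt d$ at fixed bandwidth. The Fourier method of [4] has a cost exponential in $d$. The method of [5] is polynomial, but needs a polynomial lower bound on the characteristic function of $g$. Li and Liu [6] treat shapes satisfying a Poincaré inequality, at separation $\log^{1+c}(r/a_{\min})$ and with a diameter polynomial in the separation. Without separation, polynomial-time density estimation is known for the Gaussian shape when the centroids have norm $O(\sqrt{\log r})$ [7]; see [8] for more recent polynomial-time results on that shape.

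### A. Contributions and Organization of the Paper

Theorem 1 is a global, finite-sample, polynomial-time guarantee for every samplable shape and every configuration of centroids in a ball of polynomial radius. Its resolution does not depend on the dimension. We know of no earlier result of this kind. Theorem 2 shows that the order of the resolution is optimal in the worst case. The guarantee extends to continuous latent laws on unions of low-dimensional subspaces, and gives polynomial-time density estimation for isotropic stable shapes, including the Cauchy law.

The main new tools are Lemma 2, which removes arbitrary noise from a sketch with matrix frequencies, and Lemma 5, which shows that such sketches capture Gaussian kernels. Several ingredients are borrowed:

- Matrix frequencies appear in the Weyl calculus [9], and extrapolation in added noise is the idea of SIMEX [10].
- Lemma 1 is a case of Nikishin–Maurey factorization [11]. Lemma 2 iterates the hybrid argument of quantum query complexity [12].
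- Our semidefinite program and its rounding adapt [13], [14].
- The outer loop follows the explore-or-stop principle of [15]. Low-rank feature spaces are built incrementally in [6], [7].

Section II presents the algorithm and Section III states the results. Section IV proves Theorem 1, Section V proves the other statements, and Section VI concludes.

### B. Notation and Definitions

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The adjoint and pseudoinverse of $A$ are $A^*$ and $A^\dagger$, and $\operatorname{Im}A=(A-A^*)/(2i)$. A contraction is a matrix of operator norm at most one. We use Douglas's lemma [16]: if $AA^*\preceq BB^*$, then $A=BW$ for the contraction $W=B^\dagger A$.

The law $\mathcal N(0,s^2I_d)$ is denoted by $\gamma_s$. Constants are absolute unless a subscript indicates otherwise. Running times are in the real-number model, with standard linear algebra and Gaussian sampling.

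## II. Sketched Deconvolution

### A. Problem Formulation

Let $\nu$ be a probability measure with masses $a_1,\dots,a_r\ge0$ at points $\tau_1,\dots,\tau_r\in\mathbb R^d$, where $\|\tau_j\|\le R$. We observe independent samples from $\nu*g$. We write $g=h^{*N}$ and assume that we can sample from $h$. The choice $N=1$ covers every samplable shape. Larger $N$ gives finer resolution for divisible shapes.

We say that $h$ has *scale* $\sigma>0$ if

$$\mathbb P_{z\sim h}\big(|\langle v,z\rangle|>\sigma\big)\le 1/20\quad\text{for every unit vector } v. \tag{1}$$

Every distribution has a finite scale. A centered distribution with covariance at most $I$ has scale $\sqrt{20}$ in every dimension. The algorithm is given $r$, $N$, $\sigma$, $R\ge\sigma$ and an accuracy $\varepsilon\in(0,1/2]$.

### B. Learning with Matrix Frequencies

*Definition 1:* A *matrix frequency* is a tuple $V=(V_p)$ of Hermitian matrices with $\sum_pV_p^2\preceq I$. Put $V(x)=\sum_px_pV_p$. A *wave* of bandwidth $B$ is a scalar function

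$$f(x)=W_0e^{it_1V^1(x)}W_1\cdots e^{it_kV^k(x)}W_k,$$

where the $V^l$ are matrix frequencies, the $W_l$ are contractions, $t_l\ge0$ and $\sum_lt_l\le B$.

Waves are bounded by one and include $e^{i\langle u,x\rangle}$ for $\|u\|\le B$. Conjugation preserves bandwidth, and bandwidths add under products. Writing $V$ as a block row or column gives $\|V(x)\|\le\|x\|$ and

$$\Big\|\sum_pX_pV_p\Big\|_F^2\le\sum_p\|X_p\|_F^2,\qquad \Big\|\sum_pA_pXV_p\Big\|_F\le\Big\|\sum_pA_pA_p^*\Big\|^{1/2}\|X\|_F. \tag{2}$$

Rescale space so that $\sigma=1/720$, and increase $R$ to $1$ if it is smaller. This changes $L=\log(rR/(\sigma\varepsilon))$ by at most a constant factor. For a large constant $C_0$, set

$$T=\lceil e^{C_0L}\rceil,\quad\delta=1/T,\quad\omega=\log T,\quad s=4\sqrt\omega,\quad\Delta=40\omega .$$

Unless stated otherwise, $p$ ranges over $1,\dots,d'$, where $d'=\min(d,r)$.

*The model.* The algorithm maintains a dictionary $f_1=1,f_2,\dots$ of waves of bandwidth one. Let $\Gamma_0$, $\Gamma_p$ and $\Gamma_+$ be the matrices $(\int b\,\overline{f_k}f_l\,d\nu)_{k,l}$ for $b=1$, $b=x_p$ and $b=\sum_px_p^2$, respectively. Section IV-A constructs Hermitian estimates of them with operator norm error at most $\delta^8$.

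The preconditioner $P$ has columns $u/\sqrt\lambda$, where $(\lambda,u)$ runs over the orthonormal eigenpairs of $\hat\Gamma_0$ with $\lambda\ge\delta^5$. Define

$$H_p=P^*\hat\Gamma_pP,\qquad\hat\xi=\frac{P^*\hat\Gamma_0e_1}{\|P^*\hat\Gamma_0e_1\|},\qquad\hat\Lambda=P^*\hat\Gamma_+P-\sum_pH_p^2+\frac{\delta^2}2I. \tag{3}$$

The matrix $H_p$ models multiplication by $x_p$, and $\hat\Lambda$ measures how far this multiplication leaves the learned space.

*The search for new waves.* Let $\mathcal C$ be the cone of Hermitian tuples $(K,Y_1,\dots,Y_{d'})$ such that

$$\begin{pmatrix}K&Y\\Y^*&I_{d'}\otimes K\end{pmatrix}\succeq0,\qquad Y=[Y_1\ \cdots\ Y_{d'}].$$

This condition says that $Y=K^{1/2}Z(I_{d'}\otimes K^{1/2})$ for a contraction $Z$. Hence $\mathcal C$ consists exactly of the tuples $(\Psi\Psi^*,(\Psi V_p\Psi^*)_p)$ with $V$ a matrix frequency. One may take $\Psi=K^{1/2}$ and $V_p=\Psi^\dagger Y_p\Psi^\dagger$. We solve

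$$\max_{(K,Y)\in\mathcal C}\operatorname{tr}(\hat\Lambda K)\quad\text{subject to}\quad2\omega K-i\sum_p[H_p,Y_p]\preceq\hat\xi\hat\xi^*+\delta^3I. \tag{4}$$

Taking traces shows that feasible points have $\operatorname{tr}K\le1$. The feasible set is thus bounded, and it contains a ball of inverse-polynomial radius around $(\delta^4I,0)$. A feasible point within $\delta$ of the optimal value can therefore be found in polynomial time [17].

Given such a point, take $\Psi$ and $V$ as above. Put $\mathcal LX=X+i\delta\sum_pH_pXV_p$ and $q=(1+2\omega\delta)^{-1/2}$. The constraint in (4) implies

$$q^{-2}\Psi\Psi^*\preceq(\mathcal L\Psi)(\mathcal L\Psi)^*+\delta\hat\xi\hat\xi^*+\delta^4I.$$

Douglas's lemma gives contractions $W$, $w$ and $W'$, with $w$ a row vector, such that

$$\Psi=q\big[(\mathcal L\Psi)W+\sqrt\delta\,\hat\xi w+\delta^2W'\big]. \tag{5}$$

The new features are the row vectors $\phi_t(x)=w\,(e^{i\delta V(x)}W)^t$ for $0\le t<T$.

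*The output.* Let $\chi(t)=(2\pi s^2)^{-1/4}e^{-t^2/(4s^2)}$, and set $H_p=0$ for $p>d'$. For $y\in\mathbb R^d$, define

$$\hat\psi(y)=\chi(y_d-H_d)\cdots\chi(y_1-H_1)\hat\xi,\qquad\hat\mu(y)=\|\hat\psi(y)\|^2,\qquad\hat m_p(y)=\frac{\hat\psi(y)^*H_p\hat\psi(y)}{\hat\mu(y)}. \tag{6}$$

Since $\int\chi(t-H_p)^2dt=I$, the function $\hat\mu$ is a probability density. It is easy to sample: given the earlier coordinates, $y_p$ follows an explicit mixture of Gaussians centered at the eigenvalues of $H_p$.

**Algorithm 1** Deconvolution with Matrix Frequencies

1. Estimate $\int xx^\top d\nu$ within $\delta^2/(2d)$ in operator norm. Use the eigenvectors of the estimate, by decreasing eigenvalue, as coordinates. Start from the dictionary $\{1\}$.
2. Compute (3) from fresh samples and solve (4) within $\delta$.
3. If the value found exceeds $\sqrt\delta$, add the entries of all $\phi_t$ and $e^{i\delta x_p}\phi_t$ to the dictionary and return to step 2.
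4. Draw $n_0=\lceil10^6r/\varepsilon^2\rceil$ points $y$ from $\hat\mu$. Among the points $\hat m(y)$, select a maximal subset with pairwise distances greater than $26\omega$.
5. Assign each $\hat m(y)$ to its nearest selected point. Return $\hat\mu$ and the empirical measure $\hat\nu$ of these assignments.

## III. Analysis of Algorithm 1

### A. Metrics of Analysis

Nearby centroids cannot in general be told apart, so we measure error by transport. We write $\nu\approx_{\Delta,\varepsilon}\nu'$ if there is a coupling $(\tau,\tau')$ of $\nu$ and $\nu'$ with $\mathbb P(\|\tau-\tau'\|>\Delta)\le\varepsilon$. In particular, every centroid of weight greater than $\varepsilon$ is then within $\Delta$ of the support of $\nu'$. When two such relations are composed, both parameters add.

### B. Finite-Sample Guarantees

*Theorem 1 (Deconvolution without separation):* Let $g=h^{*N}$, where $h$ is samplable and has scale $\sigma$. Let $\nu$ have at most $r$ atoms, of norm at most $R$, where $R\ge\sigma$. Let $\varepsilon\in(0,1/2]$ and $L=\log(rR/(\sigma\varepsilon))$. The parameters of Algorithm 1 satisfy

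$$s=O(\sigma\sqrt L),\qquad\Delta=O(\sigma L).$$

With probability at least $0.99$, the algorithm stops after $O(rL)$ rounds, uses $\operatorname{poly}(2^N,r,d,R/\sigma,1/\varepsilon)$ samples and time, and has the following guarantees.

- (a) $\mathrm{TV}(\hat\mu,\nu*\gamma_s)\le\varepsilon$.
- (b) $\hat\nu$ has at most $r$ atoms, and $\hat\nu\approx_{\Delta,\varepsilon}\nu$.
- (c) If $a_j\ge\varepsilon$ and $\tau_j$ is farther than $2\Delta$ from all other centroids, then $\hat\nu$ has an atom within $\varepsilon\sigma$ of $\tau_j$ whose weight is within $\varepsilon$ of $a_j$.

Part (c) does not require the other centroids to be separated from each other. The next two corollaries treat divisible shapes and continuous latent laws.

*Corollary 1 (Divisible shapes):* Let $R\ge1$ and $L_0=\log(rR/\varepsilon)$. The following hold with probability at least $0.99$, using $\operatorname{poly}(r,d,R,1/\varepsilon)$ samples and time.

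- (i) If $g$ is infinitely divisible with samplable convolution roots, mean zero and covariance at most $I$, then (b) and (c) hold with $\Delta=O(\sqrt{L_0})$.
- (ii) If $g$ has characteristic function $e^{-\|u\|^\alpha}$ for a fixed $\alpha\in(0,2]$, then (b) and (c) hold with $\Delta=O_\alpha(L_0^{1-1/\alpha})$. One also obtains a sampler whose law is within total variation $2\varepsilon$ of $\nu*g$.

We claim no novelty for density estimation in the Gaussian case $\alpha=2$ [7], [8].

*Corollary 2 (Continuous latent laws):* In Theorem 1, let $\nu$ instead be any probability measure on a compact subset $\mathcal X$ of the ball of radius $R$. Suppose that the polynomials of degree at most $D=\lceil C(R/\sigma+\log(rd/\varepsilon))\rceil$, for a large constant $C$, span a space of dimension at most $r$ on $\mathcal X$. Then, with the same probability and cost, (a) holds and $\hat\nu\approx_{2\Delta,3\varepsilon}\nu$.

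For example, if $\mathcal X$ lies in $M$ unknown affine subspaces of fixed dimension $k$, it suffices that $r\ge M(D+1)^k$. The cost is then polynomial in $M$ and in the other parameters.

### C. Optimality of the Resolution

*Theorem 2 (Lower bound):* Let $n\ge2$, and let $g$ be a smooth density on $\mathbb R$ with $\|g^{(n)}\|_{L^1}\le B^n$. Let $\Delta>0$ and $\varepsilon=8^{-n}/3$. Suppose that an estimator, which may know $g$, uses $m$ samples and achieves $\hat\nu\approx_{\Delta,\varepsilon}\nu$ with probability at least $2/3$ for every $\nu$ with at most $n+1$ atoms in $[-3\Delta,3\Delta]$. Then

$$m\ge\frac13\Big(\frac n{9B\Delta}\Big)^n.$$

For $g\propto(\sin x/x)^4$, Bernstein's inequality gives $B=4$ for all $n$. Here $L=\Theta(n)$ whenever $\Delta=O(n)$, so resolution $o(\sigma L)$ is impossible with polynomially many samples.

For a stable shape, write $g=h^{*n}$. Then $\|g^{(n)}\|_{L^1}\le\|h'\|_{L^1}^n$, so $B=O_\alpha(n^{1/\alpha})$. The order $L_0^{1-1/\alpha}$ in Corollary 1(ii) is therefore also optimal in the worst case.

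## IV. Proof of Theorem 1

For $C_0$ large, any fixed positive power of $\delta$ absorbs constants and fixed powers of $r$, $R$, $1/\varepsilon$ and $\omega$. We use this without further comment.

### A. Removing the Noise from a Wave

*Lemma 1:* If $h$ has scale $\sigma$, then $h=h_0+h_1$ for nonnegative measures such that $h_1$ has mass $1/8$ and $\int zz^\top dh_0\preceq400\sigma^2I$.

*Proof:* Fix $M\succeq0$ with trace one, and draw $u\sim\mathcal N(0,M)$ independently of $z\sim h$. By (1) and Markov's inequality for $\|u\|^2$,

$$\mathbb P(|\langle u,z\rangle|>5\sigma)\le1/20+1/25.$$

Given any $z$ with $z^\top Mz>400\sigma^2$, this event has probability at least $0.8$. Hence $\mathbb P(z^\top Mz>400\sigma^2)<1/8$.

Consider the convex set of matrices $\int zz^\top dh_0$, over measures $0\le h_0\le h$ with mass $7/8$ and bounded support. For each $M$, it contains a matrix $A$ with $\operatorname{tr}(MA)<400\sigma^2$. It therefore cannot be separated by a hyperplane from the open convex set $\{A\prec400\sigma^2I\}$, so the two sets meet. ∎

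*Lemma 2 (Deconvolution of waves):* Let $\nu$ be any probability measure, and let $f$ be a wave of bandwidth $B\le1/(240\sigma)$. Then $\int f\,d\nu$ can be estimated within $\eta$, with failure probability $\zeta$, from $\operatorname{poly}(2^N,1/\eta)\log(2/\zeta)$ samples of $\nu*g$ and $h$ and as many evaluations of $f$.

*Proof:* Put $\mathcal Tf(x)=\int f(x+z)\,dh$ and $\mathcal D_kf(x)=\int(f(x+z)-f(x))\,dh_k$ for $k=0,1$. We first prove

$$\|\mathcal D_0^nf\|_\infty\le(20\sigma B)^n. \tag{7}$$

Evaluate the product defining $f$ from left to right, in continuous time. This gives a row vector $v_t(x)$ of norm at most one. It satisfies $\dot v_t=iv_tV(x)$ for the current frequency $V$, and it is multiplied by a contraction at each switching time.

Fix $x,z_1,\dots,z_n$. For $S\subseteq\{1,\dots,n\}$, put $z_S=\sum_{l\in S}z_l$ and

$$b_S(t)=\sum_{J\subseteq S}(-1)^{|S\setminus J|}v_t(x+z_J).$$

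Since $V(x+z_J)=V(x+z_S)-\sum_{l\in S\setminus J}V(z_l)$,

$$\dot b_S=ib_SV(x+z_S)+i\sum_{l\in S}b_{S\setminus l}V(z_l).$$

The first term preserves the norm, the contractions do not increase it, and $b_S(0)=0$ for $S\ne\emptyset$. Thus $\|b_S(t)\|\le\sum_{l\in S}\int_0^t\|b_{S\setminus l}V(z_l)\|$.

For fixed $b$, the quadratic form $z\mapsto\|bV(z)\|^2$ has trace at most $\|b\|^2$. Lemma 1 and Cauchy–Schwarz give $\int\|bV(z)\|\,dh_0\le20\sigma\|b\|$. Because $b_{S\setminus l}$ does not depend on $z_l$, the quantities $\beta_n(t)=\int\|b_{\{1,\dots,n\}}(t)\|\,dh_0^{\otimes n}$ satisfy

$$\beta_0\le1,\qquad\beta_n(t)\le20\sigma n\int_0^t\beta_{n-1}.$$

Induction gives (7).

The operators $\mathcal D_0$ and $\mathcal D_1$ commute and sum to $\mathcal T-I$, and $\mathcal D_1$ has norm at most $1/4$ on bounded functions. Therefore

$$\|(I-\mathcal T)^nf\|_\infty\le(1/4+20\sigma B)^n\le3^{-n}.$$

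Now expand

$$I=\sum_{k=0}^{N+n}\binom{N+n}k\mathcal T^{N+n-k}(I-\mathcal T)^k.$$

The terms with $k\le n$ sum to $\mathcal T^N\sum_{l=0}^nc_l\mathcal T^l$, where $\sum_l|c_l|\le3^{N+n}$. The other terms, applied to $f$, contribute at most $2^N(2/3)^n$. For independent $x\sim\nu*g$ and $z_l\sim h$, the statistic

$$\sum_{l=0}^nc_lf(x+z_1+\dots+z_l)$$

is thus bounded by $3^{N+n}$ and has bias at most $2^N(2/3)^n$. Take $n=O(N+\log(1/\eta))$ and apply Hoeffding's inequality. ∎

In our units, Lemma 2 covers bandwidth $3$. To estimate the matrices in Algorithm 1, replace each factor $x_p$ by $\sin(tx_p)/t$, with $t=\eta^{1/4}$. Each integrand becomes a linear combination of waves of bandwidth $3$, and each matrix entry has error $O(rR^4\sqrt\eta)$.

Lemma 4 will bound the size of the dictionary by a power of $T$, so $\eta=(\delta/d)^{O(1)}$ suffices. Each round uses fresh samples. By a union bound, we may assume that all estimates are accurate, at a cost of $0.001$ in probability.

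The second moment matrix of $\nu$ has rank at most $r$. Step 1 therefore ensures

$$\int\sum_{p>d'}x_p^2\,d\nu\le\delta^2. \tag{8}$$

### B. Accuracy of the Model

Represent a function $f$ by the vector $(\sqrt{a_j}f(\tau_j))_j\in\mathbb C^r$. The constant function becomes the unit vector $\xi=(\sqrt{a_j})_j$. Multiplication by $x_p$ becomes $D_p=\operatorname{diag}(\tau_{j,p})_j$, and $\sum_pD_p^2\preceq R^2I$. Let $F$ be the matrix whose columns represent the dictionary.

*Lemma 3:* There is an isometry $E$ with the following properties. With $Q=I-EE^*$, $\Theta_p=D_pE-EH_p$ and $\Lambda=\sum_p\Theta_p^*\Theta_p$,

$$\sum_p\|H_p-E^*D_pE\|\le\delta^2,\quad\|\xi-E\hat\xi\|\le\delta^2,\quad\Lambda\preceq\hat\Lambda\preceq\Lambda+\delta^2I,\quad\|QF\|^2\le2\delta^5.$$

*Proof:* We have $\Gamma_0=F^*F$, $P^*\hat\Gamma_0P=I$ and $\|P\|^2\le\delta^{-5}$. Hence $\|(FP)^*FP-I\|\le\delta^3$. Let $E$ be the polar factor of $FP$. It has the same range, and $\|E-FP\|\le\delta^3$.

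The matrix $QF$ vanishes on the retained eigenvectors of $\hat\Gamma_0$. On their orthogonal complement, its squared norm is at most $\delta^5+\delta^8$. This proves the last bound, and gives $\|Q\xi\|^2\le2\delta^5$.

Finally, $H_p$, $P^*\hat\Gamma_0e_1$ and $P^*\hat\Gamma_+P$ are within $O(R^2\delta^3)$ of $E^*D_pE$, $E^*\xi$ and $\sum_pE^*D_p^2E$. Expanding $\Lambda$ shows that it is within $O(rR^3\delta^3)$ of $P^*\hat\Gamma_+P-\sum_pH_p^2$. The other three bounds follow. ∎

We write $\ell(X)=(\sum_p\|\Theta_pX\|_F^2)^{1/2}$. Since

$$\Theta_p=QD_pE+E(E^*D_pE-H_p), \tag{9}$$

this seminorm satisfies $\ell(X)\le2R\|X\|_F$.

### C. Bound on the Number of Rounds

*Lemma 4:* Every enlargement of the dictionary at least doubles $\det(I+\delta^{-5}FF^*)$. The algorithm stops after $O(r\omega)$ rounds.

*Proof:* Let $\Phi_t$ have rows $\sqrt{a_j}\phi_t(\tau_j)$, so that $\|\Phi_t\|_F\le1$. The new columns of $F$ are those of the matrices $\Phi_t$ and $e^{i\delta D_p}\Phi_t$. Suppose, for contradiction, that

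$$\|Q\Phi_t\|_F\le\delta^2,\qquad\|Qe^{i\delta D_p}\Phi_t\|_F\le\delta^2\qquad\text{for all } p \text{ and } t<T. \tag{10}$$

Put $\mathcal MX=(\mathcal LX)W$. The map $X\mapsto\sum_pH_pXV_p$ is self-adjoint for the Frobenius inner product, with norm at most $2R$ by (2). Hence $\|\mathcal M^t\|\le(1+4R^2\delta^2)^{t/2}\le2$ for $t\le T$. Iterating (5) gives

$$\Psi=q^T\mathcal M^T\Psi+\sum_{t<T}q^{t+1}\mathcal M^t\big(\sqrt\delta\,\hat\xi w+\delta^2W'\big).$$

Since $q^T\le e^{-\omega/2}=\sqrt\delta$, $\|\Psi\|_F\le1$ and $\|W'\|_F\le\sqrt r$,

$$\ell(\Psi)\le4R\sqrt\delta+4R\sqrt r\,\delta+\delta^{-1/2}\max_{t<T}\ell\big(\mathcal M^t(\hat\xi w)\big). \tag{11}$$

We compare the last term with the true features. By Taylor's formula, $\Phi_{t+1}$ is within $R^2\delta^2/2$ of $(\Phi_t+i\delta\sum_pD_p\Phi_tV_p)W$. Also,

$$E^*D_p-H_pE^*=E^*D_pQ+(E^*D_pE-H_p)E^*. \tag{12}$$

By (2) and (10), it follows that $\|E^*\Phi_{t+1}-\mathcal M(E^*\Phi_t)\|_F\le R^2\delta^2$. As $\Phi_0=\xi w$, summing these errors gives

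$$\|E^*\Phi_t-\mathcal M^t(\hat\xi w)\|_F=O(R^2\delta).$$

Expanding $e^{i\delta D_p}$ in (10) gives $\|QD_p\Phi_t\|_F\le2\delta+R^2\delta/2$. With (9) and (10), this yields $\ell(E^*\Phi_t)=O(\sqrt rR^2\delta)$. The maximum in (11) is therefore $O(\sqrt rR^3\delta)$, and

$$\operatorname{tr}(\hat\Lambda K)\le\ell(\Psi)^2+\delta^2=O(rR^6\delta)<\sqrt\delta.$$

This contradicts the test in step 3.

Thus (10) fails, and some new column $f$ has $\|Qf\|^2>\delta^4/r\ge3\delta^5$. Put $v=Qf/\|Qf\|$. For the old matrix $F$, Cauchy–Schwarz and Lemma 3 give

$$f^*(\delta^5I+FF^*)^{-1}f\ge\frac{|v^*f|^2}{\delta^5+\|F^*v\|^2}\ge1.$$

Adding $f$ at least doubles the determinant. After $k$ enlargements, $F$ has at most $1+kTr(r+1)$ columns, each of norm at most one. Hence $2^k\le(1+T^5(1+kTr(r+1)))^r$, which gives $k=O(r\omega)$. ∎

### D. A Heat Kernel Inequality

The next lemma is the core of the proof. Its hypothesis does not bound $\|\sum_p(\operatorname{Im}A_p)^2\|$ by $O(\theta^2)$, so the usual numerical range estimate does not give the conclusion. We follow the nuclear norm instead.

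*Lemma 5:* Let $A_p$ be commuting complex $r\times r$ matrices. Suppose that every orthogonal projection $\Pi$ satisfies

$$\sum_p\|\Pi(\operatorname{Im}A_p)\Pi\|_F^2\le\theta^2\operatorname{rank}\Pi. \tag{13}$$

Then $\|\exp(-t\sum_pA_p^2)\|_*\le re^{4\theta^2t}$ for all $t\ge0$.

*Proof:* The matrix $G=\exp(-t\sum_pA_p^2)$ is invertible, so its nuclear norm is differentiable in $t$. At a fixed time, take a singular value decomposition $G=U'\operatorname{diag}(\lambda)U^*$. Put $B_p=U^*A_pU$ and $B_p'=U'^*A_pU'$. Since $G$ commutes with $A_p$, we have $(B'_p)_{jl}=(\lambda_j/\lambda_l)(B_p)_{jl}$. Moreover,

$$\frac d{dt}\|G\|_*=\operatorname{Re}\operatorname{tr}(U'^*\dot GU)=\sum_{p,j,l}-\frac{\lambda_j+\lambda_l}2\operatorname{Re}\big[(B_p)_{jl}(B_p)_{lj}\big].$$

Consider one summand. By symmetry, assume $c=\lambda_j/\lambda_l\le1$. Put $x=(B_p)_{jl}$ and $y=\overline{(B_p)_{lj}}$. The summand is positive only if $\operatorname{Re}(x\bar y)<0$. In that case,

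$$|x|\le|x-y|=2|(\operatorname{Im}B_p)_{jl}|,\qquad|y|/c\le|cx-y/c|=2|(\operatorname{Im}B'_p)_{jl}|.$$

The summand is at most $\lambda_l|x||y|$. In all cases it is therefore at most

$$2\min(\lambda_j,\lambda_l)\big(|(\operatorname{Im}B_p)_{jl}|^2+|(\operatorname{Im}B'_p)_{jl}|^2\big).$$

Apply (13) to the projection onto the columns of $U$ with $\lambda_j>u$, and integrate over $u$:

$$\sum_{p,j,l}\min(\lambda_j,\lambda_l)|(\operatorname{Im}B_p)_{jl}|^2\le\int_0^\infty\theta^2\,\#\{j:\lambda_j>u\}\,du=\theta^2\|G\|_*.$$

The same bound holds for $B'_p$. Thus $\frac d{dt}\|G\|_*\le4\theta^2\|G\|_*$, and $\|G\|_*=r$ at $t=0$. ∎

### E. What Termination Certifies

*Lemma 6:* When the algorithm stops, for all real $y_p$ and all $\vartheta_p\in[0,1]$,

$$\Big\|Q\exp\Big(-\frac1{8s^2}\sum_p\vartheta_p^2(D_p-y_p)^2\Big)\xi\Big\|\le2r\delta^{1/8}.$$

*Proof:* The optimum of (4) is at most $2\sqrt\delta$. The point $0\in\mathcal C$ satisfies the constraint strictly, so there is a Lagrange multiplier $M\succeq0$. Since $\mathcal C$ is a cone, $\hat\xi^*M\hat\xi\le2\sqrt\delta$ and

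$$\operatorname{tr}(\hat\Lambda K)+\operatorname{tr}\Big(M\,i\sum_p[H_p,Y_p]\Big)\le2\omega\operatorname{tr}(MK)\qquad\text{for all }(K,Y)\in\mathcal C. \tag{14}$$

Replace $M$ by $M+\delta I$. This preserves (14), because commutators have trace zero. Define an invertible matrix $S$ through the positive definite quadratic form

$$\|Sf\|^2=\min_v\big\{\|f-Ev\|^2+v^*Mv/\omega\big\}. \tag{15}$$

Then $\|Qf\|\le\|Sf\|$. Taking $v=\hat\xi$ gives $\|S\xi\|\le2\delta^{1/4}$.

We show that the commuting matrices $A_p=SD_pS^{-1}$ satisfy (13) with $\theta=2\omega$. Take any matrix $\Phi$ with $r$ rows and any matrix frequency $V$ of matching size. Let $\Psi$ collect the minimizers in (15) for the columns of $\Phi$, and put $Z=\Phi-E\Psi$. For real $t$, define

$$\Phi(t)=\Phi+it\sum_pD_p\Phi V_p,\qquad\Psi(t)=\Psi+it\sum_pH_p\Psi V_p.$$

By (15),

$$\|S\Phi(t)\|_F^2\le\Big\|Z+it\sum_p(D_pZ+\Theta_p\Psi)V_p\Big\|_F^2+\frac1\omega\operatorname{tr}\big(\Psi(t)^*M\Psi(t)\big).$$

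Equality holds at $t=0$, so the two sides have the same derivative there. Each $\operatorname{tr}(Z^*D_pZV_p)$ is real and contributes nothing to it. By (2), (14) and $\Lambda\preceq\hat\Lambda$, the derivative is at most

$$2\|Z\|_F\,\ell(\Psi)-\ell(\Psi)^2/\omega+2\operatorname{tr}(\Psi^*M\Psi)\le\omega\|Z\|_F^2+2\operatorname{tr}(\Psi^*M\Psi)\le2\omega\|S\Phi\|_F^2.$$

Put $X=S\Phi$ and replace $V$ by $-V$. We obtain, for all $X$ and all matrix frequencies $V$,

$$\sum_p\operatorname{tr}\big(X^*(\operatorname{Im}A_p)XV_p\big)\le\omega\|X\|_F^2. \tag{16}$$

Let $\Pi=UU^*$, where $U$ is an isometry with $k$ columns. Put $J_p=U^*(\operatorname{Im}A_p)U$, $\Sigma=\sum_pJ_p^2$ and $b=\operatorname{tr}\Sigma/k$. We may assume $b>0$. With $\Omega=(\Sigma+bI)^{1/2}$, choose

$$X=U\Omega,\qquad V_p=\sqrt b\,\Omega^{-1}J_p\Omega^{-1}.$$

Since $b\Omega^{-2}\preceq I$, we have $\sum_pV_p^2\preceq\Omega^{-1}\Sigma\Omega^{-1}\preceq I$. Inequality (16) becomes $b^{3/2}k\le2\omega bk$. Hence $b\le4\omega^2$, which is (13) with $\theta=2\omega$.

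The matrices $\vartheta_p(A_p-y_p)$ also satisfy (13). Apply Lemma 5 to them with $t=1/(8s^2)$. The norm in the statement is then at most

$$re^{2\omega^2/s^2}\|S\xi\|\le r\delta^{-1/8}\cdot2\delta^{1/4}.\qquad∎$$

### F. End of the Proof

*Part (a).* Let $\psi(y)=\prod_{p=1}^d\chi(y_p-D_p)\xi$. Then $\|\psi(y)\|^2$ is the density of $\nu*\gamma_s$. Write $\xi(u)=\exp(-i\sum_{p=1}^du_pD_p)\xi$. By Plancherel's theorem, for $u\sim\mathcal N(0,I_d/(4s^2))$,

$$\varepsilon_1^2:=\int\|\psi-E\hat\psi\|^2dy=\mathbb E\big\|\xi(u)-Ee^{-iu_dH_d}\cdots e^{-iu_1H_1}\hat\xi\big\|^2. \tag{17}$$

Fix $\vartheta\in[0,1]^{d'}$, extended by zeros, and write $\vartheta u$ for the entrywise product. The $l$th column of $\mathbb E[\xi(\vartheta u)\xi(\vartheta u)^*]$ is

$$\sqrt{a_l}\,\exp\Big(-\frac1{8s^2}\sum_p\vartheta_p^2(D_p-\tau_{l,p})^2\Big)\xi.$$

Taking the trace against $Q$ and using Lemma 6 gives

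$$\mathbb E\|Q\xi(\vartheta u)\|^2\le2r^{3/2}\delta^{1/8}. \tag{18}$$

Raise $\vartheta_1,\dots,\vartheta_{d'}$ from $0$ to $1$, one after another. By (12), the vector $z=E^*\xi(\vartheta u)$ satisfies

$$\|\partial_{\vartheta_p}z+iu_pH_pz\|\le|u_p|\big(R\|Q\xi(\vartheta u)\|+\delta^2\big).$$

The flows generated by the $H_p$ are unitary, so these errors add without amplification. Three further errors occur: the initial error $\delta^2$, the final component $Q\xi(\vartheta u)$, and the effect of the coordinates $p>d'$. The last has mean at most $\delta$ by (8).

By (18) and Cauchy–Schwarz, the norm on the right of (17) has mean $O(r^2R\delta^{1/16})$. It is also at most $2$. Hence $\varepsilon_1=O(rR\delta^{1/32})$. Since $\psi$ and $E\hat\psi$ have unit $L^2$ norm, Cauchy–Schwarz gives $\mathrm{TV}(\hat\mu,\nu*\gamma_s)\le\varepsilon_1\le\varepsilon$.

*Parts (b) and (c).* Draw $\tau\sim\nu$ and $y\sim\mathcal N(\tau,s^2I)$. The posterior mean $m(y)=\mathbb E[\tau\mid y]$ has coordinates $\psi^*D_p\psi/\|\psi\|^2$. The normalizations of $\psi$ and $E\hat\psi$ differ by at most $2\|\psi-E\hat\psi\|/\|\psi\|$. By (6), (8) and Lemma 3,

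$$\mathbb E\|m(y)-\hat m(y)\|\le4R\varepsilon_1+2\delta.$$

Draw $\tau'$ from the posterior law, independently of $\tau$ given $y$. Let $\pi_j$ be the density of $\mathcal N(\tau_j,s^2I)$. For $j\ne l$, the probability that $\tau$ has label $j$ and $\tau'$ has label $l$ is

$$\int\frac{a_j\pi_j\,a_l\pi_l}{\sum_ka_k\pi_k}\le\int\sqrt{a_j\pi_ja_l\pi_l}=\sqrt{a_ja_l}\,e^{-\|\tau_j-\tau_l\|^2/(8s^2)}.$$

Summing gives $\mathbb P(\|\tau-\tau'\|>12\omega)\le r\delta$. Let $\mathcal K(\tau)$ be the convex hull of the centroids within $12\omega$ of $\tau$. The distance to a convex set is a convex function, so

$$\mathbb E\operatorname{dist}\big(\hat m(y),\mathcal K(\tau)\big)\le4R\varepsilon_1+2\delta+2Rr\delta. \tag{19}$$

Couple the draws of step 4 with $n_0$ independent pairs $(\tau^{(k)},y^{(k)})$. The coupling fails with probability at most $n_0\varepsilon_1$. The empirical law of the $\tau^{(k)}$ has expected total variation distance at most $\frac12\sqrt{r/n_0}$ from $\nu$. By (19) and Markov's inequality, the following hold together with probability at least $0.995$:

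- the coupling succeeds;
- that empirical law is within total variation $\varepsilon/2$ of $\nu$;
- every $\hat m(y^{(k)})$ is within $\varepsilon\sigma$ of $\mathcal K(\tau^{(k)})$, and hence within $13\omega$ of $\tau^{(k)}$.

The selected points are more than $26\omega$ apart, so they come from different centroids and there are at most $r$ of them. By maximality, each $\tau^{(k)}$ is within $39\omega<\Delta$ of its assigned point. This proves (b).

If $\tau_j$ is as in (c), it occurs among the $\tau^{(k)}$, and $\mathcal K(\tau_j)=\{\tau_j\}$. Its estimates lie within $\varepsilon\sigma$ of it, while all other estimates are more than $67\omega$ away. Exactly one of its estimates is selected, and exactly its draws are assigned to that point. This proves (c).

Lemmas 2 and 4 give the bounds on rounds, samples and time. ∎

## V. Proofs of the Remaining Results

### A. Proof of Corollary 1

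For (i), take $N=\lceil20+L_0\rceil$. The $N$th convolution root of $g$ is centered with covariance at most $I/N$, so it has scale $\sqrt{20/N}$. Then $L=O(L_0)$, and Theorem 1 applies.

For (ii), the $N$th root is $g$ dilated by $N^{-1/\alpha}$. It has scale $\sigma=c_\alpha N^{-1/\alpha}$. Take $N=\lceil C_\alpha L_0\rceil$ with $C_\alpha$ large. Then $L\le L_0+O_\alpha(\log N)$, which gives the resolution.

The shape $g$ is the law of $\sqrt A\,z$, where $z$ is standard Gaussian and $A$ is an independent positive $(\alpha/2)$-stable variable, constant if $\alpha=2$ [18]. The variable $A$ has the law of $N^{-2/\alpha}(A_1+\dots+A_N)$ for independent copies $A_k$. By Hoeffding's inequality, with probability at least $1-e^{-N/8}\ge1-\varepsilon$,

$$A\ge\tfrac14\operatorname{median}(A)\,N^{1-2/\alpha}.$$

For $C_\alpha$ large, the right side exceeds $s^2=O_\alpha(N^{-2/\alpha}L)$. By Theorem 1(a), drawing $y\sim\hat\mu$ and returning $y+\sqrt{(A-s^2)_+}\,z$ has total variation error at most $2\varepsilon$. ∎

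### B. Proof of Corollary 2

The algorithm uses the data only through estimates of $\int f\,d\nu$, for waves of bandwidth $3$, at an accuracy $\eta=(\delta/d)^{O(1)}$. Compute them within $\eta/2$.

Let $\mathcal S$ be the weakly compact convex set of probability measures on $\mathcal X$ that match the moments of $\nu$ up to degree $D$. For $x\in\mathcal X$, the $k$th derivative of $t\mapsto f(tx)$ is bounded by $(3R)^k$. Hence every $\nu'\in\mathcal S$ satisfies

$$\Big|\int f\,d(\nu-\nu')\Big|\le\frac{2(3R)^{D+1}}{(D+1)!}\le\frac\eta2.$$

The same estimates are therefore accurate for all $\nu'\in\mathcal S$ at once.

Every extreme point $\nu'$ of $\mathcal S$ is supported on at most $r$ points. Otherwise, one could reweight $r+1$ disjoint sets of positive mass in two opposite directions while preserving the moments. Let $\tilde\nu$ be the law of $\hat m(y)$ for $y\sim\hat\mu$. Section IV, and in particular (19), shows that every extreme point satisfies

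$$\mathrm{TV}(\hat\mu,\nu'*\gamma_s)\le\varepsilon,\qquad\tilde\nu\approx_{13\omega,\varepsilon}\nu'.$$

Both conditions are convex and weakly closed in $\nu'$. By the Krein–Milman theorem, they hold for $\nu$.

Finally, apply Theorem 1(b) to one fixed extreme point $\nu'$, and compose the relations from $\hat\nu$ to $\nu'$, from $\nu'$ to $\tilde\nu$, and from $\tilde\nu$ to $\nu$. ∎

### C. Proof of Theorem 2

We use the standard method of matching moments; see, for example, [19]. Put $t_k=3\Delta k/n$ for $0\le k<n$. Lagrange interpolation gives coefficients $c_k$ such that $\pi(-3\Delta)=\sum_kc_k\pi(t_k)$ for every polynomial $\pi$ of degree less than $n$. They satisfy

$$|c_k|=\prod_{l\ne k}\frac{n+l}{|k-l|}\le\binom{2n-1}n\binom{n-1}k,\qquad\sum_k|c_k|\le\frac{8^n}4.$$

Consider the signed measure with mass $1$ at $-3\Delta$ and mass $-c_k$ at $t_k$. Normalize its positive and negative parts to probability measures $\nu_+$ and $\nu_-$. Their moments of degree less than $n$ agree.

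The measure $\nu_+$ has mass at least $8^{-n}=3\varepsilon$ at $-3\Delta$, while $\nu_-$ is supported in $[0,3\Delta]$. No $\hat\nu$ can therefore satisfy $\hat\nu\approx_{\Delta,\varepsilon}\nu_\pm$ for both signs. On the other hand, Taylor's formula in $L^1$ gives

$$\mathrm{TV}(\nu_+*g,\nu_-*g)\le\frac{(3\Delta B)^n}{n!}\le\Big(\frac{9B\Delta}n\Big)^n.$$

The estimator distinguishes the two mixtures with probability $2/3$, so $m$ times this distance is at least $1/3$. ∎

## VI. Conclusion

A location mixture with centroids in a ball of polynomial radius can be deconvolved in polynomial time from samples of the mixture and of its shape. Separation is not needed, and the logarithmic resolution is optimal in the worst case.

The algorithm is not practical as stated, since its polynomial has a large degree. It also chooses its sketches adaptively and uses matrix frequencies, so it does not give a global guarantee for the fixed scalar sketch of [2]. Our lower bound is driven by a rare class and does not show that the dependence on $R$ is necessary. Finally, we leave open whether fully separated mixtures of every shape can be learned at separation $O(\sigma\sqrt{\log r})$, the order that is necessary for Gaussians [20].
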